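# How Narrow Transformers Get Rich: Constructions and Lower Bounds for Induction Heads

Claude

*Autonomous unpublished manuscript*

## Abstract

An induction head of order $n$ predicts the next token by comparing the last $n-1$ tokens with every earlier patch of that length. Wang et al. (2024) approximate it by a two-layer ALiBi transformer with embedding dimension $nd$ and on the order of $n$ heads, adding feed-forward networks (FFNs) when the similarity is not bilinear. From an experiment on binary tokens they infer that these sizes are nearly necessary. In our *construction*, embedding dimension $6$ and three first-layer heads suffice on binary tokens, without FFNs, for every order, similarity and accuracy, uniformly over all sequence lengths. For a vocabulary of size $V$, the numbers are $3V$ and $O(\log V)$. Our *lower bounds* show that three features of this construction are unavoidable. Its first layer must use dot-product attention. Its second layer needs exponentially many heads or doubly exponentially large values. Its tokens cannot range over a cube: there, $n-1$ first-layer heads give arbitrarily small error, while $n-3$ leave a constant error.

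## 1 Introduction

Induction heads (Elhage et al., 2021; Olsson et al., 2022) are a standard model of in-context learning. They locate earlier occurrences of the current pattern and copy what followed.

Wang et al. (2024) formalized two versions of order $n$: the in-context $n$-gram $\mathsf{IH}_n$, whose similarity is bilinear, and $\mathsf{GIH}_n$, whose similarity is general. For tokens in $\mathbb R^d$, their Theorem 3.3 approximates $\mathsf{IH}_n$ to error $(C_{n,q}/H)^q$ with $H$ heads and dimension $D=nd$, uniformly in the length. Their Theorem 3.4 treats $\mathsf{GIH}_n$ using FFNs, with an error bound that grows with the length.

These constructions give each component a job. First-layer heads copy the last $n-1$ tokens, the embedding stores them, and FFNs compute the similarity. The dot product of the first layer is unused. Our first question is whether this division of labor is forced:

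> *(Construction). Can an attention-only transformer, whose dimension and first layer do not grow with $n$, implement every induction head at all lengths?*

The evidence for necessity in Wang et al. (2024, Appendix B.1) is experimental. This raises a second question:

> *(Lower bounds). Which resources are necessary, in exact arithmetic and with no assumption on the attention patterns?*

Our contributions are as follows.

- **Construction: constant dimension without FFNs.** On a finite vocabulary the first question has a positive answer (Theorem 3.1). For one-hot tokens, the dimension drops from $nd$ to $3d$. The attention-only constructions we know of have dimension linear in $n$. Those with dimension independent of $n$ use FFNs and layer normalization.

- **Lower bounds: what cannot be removed.** Without the first-layer dot product, almost every similarity is out of reach at any size once $n\ge9$ (Theorem 4.1). With polynomially many second-layer heads and values of size $e^{\mathrm{poly}(n)}$, the dimension and the number of first-layer heads must be $\Omega(n/\log n)$ (Theorem 4.2). On continuous tokens, the threshold is exactly $n-1$ first-layer heads if they are purely positional, and $n-1$ or $n-2$ in general (Theorem 4.3).

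Appendix A discusses related work and the origins of our tools.

## 2 Preliminaries

**Notations.** For $X=(x_1,\dots,x_L)$, the patch $X_{i:j}$ is the concatenation of $x_i,\dots,x_j$. We write $\mathrm{sm}_s$ for the softmax over the summation index $s$, and $\mathbb I\{\cdot\}$ for an indicator.

**Tokens.** Tokens range over either the cube $[-1,1]^d$ or a *vocabulary*, meaning an affinely independent set $\Sigma\subset\mathbb R^d$ of size $V\ge2$. Examples are binary tokens $\{\pm1\}$ and one-hot tokens. On a vocabulary, an affine embedding is an arbitrary lookup table.

**Induction heads.** For $L>n\ge2$ and a similarity $g$, define
$$
\mathsf{GIH}_n(X)=\sum_{s=n}^{L-1}x_s\,\mathrm{sm}_s\big(g(X_{L-n+2:L};X_{s-n+1:s-1})\big).
$$
The case $g(q;u)=q^\top W^\star u$ is $\mathsf{IH}_n$. We call $q=X_{L-n+2:L}$ the *query patch*.

**Transformer.** We use the model of Wang et al. (2024), but count the heads $H_1,H_2$ of the two layers separately. Let $E:\mathbb R^d\to\mathbb R^D$ be affine. The first layer computes $z_1=E(x_1)$ and, for $s\ge2$,
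$$
y_s^h=\sum_{j<s}x_j\,\mathrm{sm}_j\big(E(x_s)^\top W_{QK}^{(1,h)}E(x_j)-p^{(1,h)}(s-1-j)\big),\qquad
z_s=E(x_s)+\sum_{h=1}^{H_1}W_V^{(1,h)}E(y_s^h).
$$
The output is
$$
\mathsf{TF}(X)=\sum_{h=1}^{H_2}\sum_{s=n}^{L-1}W_V^{(2,h)}z_s\;\mathrm{sm}_s\big(z_L^\top W_{QK}^{(2,h)}z_s-p^{(2,h)}(L-1-s)\big)\in\mathbb R^d .
$$
The ALiBi slopes $p$ (Press et al., 2022) are arbitrary reals. The first layer is *without dot product* (DP) if every $W_{QK}^{(1,h)}$ is zero. There are no FFNs unless stated. When allowed, an FFN may be any continuous token-wise map.

As in the constructions of Wang et al., the second layer sums over $s\ge n$ and has no residual connection. Our lower bounds hold, with the same proofs, without these two conventions.

**Measure of approximation.** We use their length-uniform error
$$
\mathrm{Err}(\mathsf H,\mathsf{TF})=\sup_{L>n}\ \sup_{X}\ \|\mathsf H(X)-\mathsf{TF}(X)\|_\infty .
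$$

## 3 Approximation of Induction Heads in Constant Dimension

**Theorem 3.1** (two-layer narrow $\mathsf{TF}$ w/o FFNs). *Let $\Sigma$ be a vocabulary of size $V$, and let $m$ be the least integer with $\binom m{\lfloor m/2\rfloor}\ge V$. For every $n\ge2$, every $g:\Sigma^{n-1}\times\Sigma^{n-1}\to\mathbb R$ and every $\varepsilon>0$, there is a transformer with*
$$
D=3V,\qquad H_1=m+1,\qquad H_2<\infty
$$
*such that $\mathrm{Err}(\mathsf{GIH}_n,\mathsf{TF})\le\varepsilon$. For binary tokens, $D=6$ and $H_1=3$.*

Thus the dimension need not grow with $n$ on binary tokens, and general similarities require neither FFNs nor a loss in $L$. The proof, in Appendix B, gives no explicit bound on $H_2$.

**The role of length uniformity.** At a fixed length there are finitely many inputs, and enough heads can memorize them. Here one network serves all lengths. Its output is a linear combination of heads, each normalized by its own denominator. This combination must reproduce a ratio with a different denominator, and no later nonlinearity is available to divide.

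**Proof idea.** A head is an analytic function of its key vector. The closed span of the real heads therefore contains every *complex* head that can be reached along a path on which the denominators stay away from zero.

- **High frequencies simulate arbitrary keys.** The first layer encodes the past in features $w_b$, one for each symbol $b$. For suitable large $\tau$, the phase $\tau w_b$ modulo $2\pi$ approximates a prescribed small function of the recent tokens. Analytic continuation turns this phase into a real score.

- **The first-layer DP opens a path to those frequencies.** As $\tau$ grows, the terms of the denominator can cancel. We use DP to make $w_b$ vanish exactly at occurrences of $b$, and decay after them. Temporarily increasing the weight of these occurrences prevents cancellation on all long inputs at once.

- **One scalar carries the query.** Differentiating in a query weight multiplies the output by powers of a scalar that encodes the query patch. Polynomials in that scalar select the required key function.

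## 4 Lower Bounds for Induction Heads

The proofs for this section are in Appendix C.

### 4.1 Dot Product in the First Layer

**Theorem 4.1** (first layer w/o DP). *Let the tokens be binary and $n\ge9$. For Lebesgue-almost every $g$ there is $c(g)>0$ such that every transformer whose first layer is without DP satisfies*
$$
\mathrm{Err}(\mathsf{GIH}_n,\mathsf{TF})\ge c(g),
$$
*whatever its dimension, head counts and weights.*

**The role of FFNs.** For the purely positional first layers of Wang et al., FFNs are therefore necessary. By Theorem 3.1, they become unnecessary once the first layer may use DP.

### 4.2 Size of the Second Layer

**Theorem 4.2** (dimension versus heads). *Let the tokens be binary and $W^\star=wI$ with $w\ge1$. Suppose that $\mathrm{Err}(\mathsf{IH}_n,\mathsf{TF})\le1/2$, and that $|W_V^{(2,h)}z_s|\le B$ for all heads, positions and inputs, where $B\ge3$. Then, for an absolute constant $c>0$,*
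$$
\min\{D,H_1+1\}\cdot\log(nH_2\log B)\ge cn .
$$

Only the second-layer values are bounded here. Constant dimension forces $H_2\log B\ge e^{\Omega(n)}$, so Theorem 3.1 cannot be made efficient. If $H_2$ and $\log B$ are polynomial in $n$, the necessity suggested by Wang et al. holds up to a factor $\log n$.

### 4.3 Continuous Tokens

Let $W^\star$ be invertible. Let $\lambda>0$ be the largest number with $[-\lambda,\lambda]^{(n-1)d}\subset W^{\star\top}[-1,1]^{(n-1)d}$. For $W^\star=I$ we have $\lambda=1$.

**Theorem 4.3** (head threshold). *Let the tokens range over $[-1,1]^d$.*

*(a) With $H_1=n-1$, $H_2=1$, $D=nd$ and a first layer without DP, $\mathrm{Err}(\mathsf{IH}_n,\mathsf{TF})$ can be made arbitrarily small.*

*(b) If $H_1\le n-2$ and the first layer is without DP, then $\mathrm{Err}(\mathsf{IH}_n,\mathsf{TF})\ge\frac{\tanh\lambda}{n-1}$, even with FFNs in both layers.*

*(c) If $H_1\le n-3$ or $D<(n-1)d$, then $\mathrm{Err}(\mathsf{IH}_n,\mathsf{TF})\ge\frac{\lambda}{3(2+\lambda)}$, even with DP and an FFN in the first layer.*

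*Parts (b) and (c) hold for any $H_2$ and any weights.*

On the cube, the rate $(C_{n,q}/H)^q$ is thus replaced by a threshold. For $W^\star=I$, the infimum of the error is at least $1/9$ with $n-3$ heads, and is zero with $n-1$ heads.

## 5 Conclusion

On a finite vocabulary, two attention layers of fixed dimension approximate every generalized induction head at all lengths. This relies on first-layer DP and a very large second layer, and it fails on the cube. We leave open an explicit bound on $H_2$ in Theorem 3.1, the removal of $B$ from Theorem 4.2, and the case $H_1=n-2$ with DP in Theorem 4.3. Our results concern approximation only and do not address training.

## References

- N. Amsel, G. Yehudai, J. Bruna (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- A. Barvinok (2016). *Combinatorics and Complexity of Partition Functions*. Springer.
- W. Cody, G. Meinardus, R. Varga (1969). Chebyshev rational approximations to $e^{-x}$ in $[0,+\infty)$ and applications to heat-conduction problems. *J. Approx. Theory* 2.
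- F. D'Angelo, O. Yüksel, S. Narashiman, N. Flammarion (2026). Induction heads interpolate n-grams. arXiv:2607.02800.
- R. DeVore, R. Howard, C. Micchelli (1989). Optimal nonlinear approximation. *Manuscripta Math.* 63.
- C. Ekbote et al. (2025). What one cannot, two can. arXiv:2508.07208.
- N. Elhage et al. (2021). A mathematical framework for transformer circuits. *Transformer Circuits Thread*.
- P. Goldberg, M. Jerrum (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* 18.
- J. Y.-C. Hu et al. (2025). Universal approximation with softmax attention. arXiv:2504.15956.
- A. Kozachinskiy et al. (2025). Strassen attention, split VC dimension and compositionality in transformers. arXiv:2501.19215.
- M. Leshno, V. Lin, A. Pinkus, S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
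- V. Lin, A. Pinkus (1993). Fundamentality of ridge functions. *J. Approx. Theory* 75.
- C. Olsson et al. (2022). In-context learning and induction heads. arXiv:2209.11895.
- O. Press, N. Smith, M. Lewis (2022). Train short, test long. *ICLR*.
- N. Rajaraman et al. (2024). Transformers on Markov data: constant depth suffices. arXiv:2407.17686.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- M. Wang, R. Yu, W. E, L. Wu (2024). How transformers get rich: approximation and dynamics analysis. arXiv:2410.11474.
- H. Warren (1968). Lower bounds for approximation by nonlinear manifolds. *Trans. AMS* 133.
- D. Yarotsky (2021). Elementary superexpressive activations. *ICML*.
- P. Yu et al. (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.

---

# Appendix

## A Related Works

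**Constructions of higher-order induction heads.** The attention-only constructions of N. Rajaraman et al. (2024), Wang et al. (2024) and D'Angelo et al. (2026) store the recent tokens in separate blocks, so their dimension grows linearly with the order.

**Heads and expressiveness.** Amsel et al. (2024) show that replacing one full-rank head can require exponentially many low-rank heads. Yu et al. (2025) prove lower bounds for one-layer models with too few heads. At a fixed length, attention alone has universal approximation properties (Hu et al., 2025), and $2^L$ heads compute every Boolean function of $L$ bits (R. Rajaraman et al., 2026). The network in Theorem 3.1 does not depend on $L$.

**Comparison with Ekbote et al. (2025).** Improving a three-layer construction of N. Rajaraman et al., they represent conditional $k$-grams with two single-head layers of dimension $6V+3$. Both papers encode a patch by a geometrically weighted average, an idea we also use. Their networks are far smaller than ours, but use FFNs, layer normalization and tables of positional vectors. Ours uses only ALiBi attention and covers every similarity.

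**Comparison with N. Rajaraman et al. (2024).** They prove a linear lower bound on the number of heads in two-layer attention-only models. It makes an assumption on the attention patterns and requires the last layer to display the induction pattern itself. Our lower bounds constrain only the output. Theorem 3.1 shows that this distinction matters.

**Origins of the tools.** Dense windings of a torus are used for approximation by Yarotsky (2021). Continuation through zero-free regions is familiar from partition functions (Barvinok, 2016). Differentiating in a weight to obtain monomials follows Leshno et al. (1993). Theorem 4.1 adapts the algebraic obstruction for ridge functions (Lin and Pinkus, 1993). Theorem 4.2 counts sign patterns as in Goldberg and Jerrum (1995) and R. Rajaraman et al. (2026), treating part of the input as a parameter as in Kozachinskiy et al. (2025). The use of the Borsuk–Ulam theorem for approximation lower bounds follows DeVore et al. (1989).

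## B Proofs in Section 3

### B.1 The First Layer

Label the symbols by a bijection $\iota:\Sigma\to\{0,\dots,V-1\}$. Let $\Omega=\Sigma\times\Sigma^{\mathbb N}$, which is compact in the product topology. To a position $s\ge2$ we associate $(x_s,\omega^s)\in\Omega$, where $\omega^s$ is the periodic extension of the reversed past $(x_{s-1},\dots,x_1)$.

For $b\in\Sigma$ and $\rho\in[0,1]$, define
$$
A_b(t,\omega)=(1-t)\sum_{j\ge1}t^{j-1}\mathbb I\{\omega_j=b\},\qquad
A=\sum_b\iota(b)A_b,\qquad
Y_b(t,\rho,\omega)=\frac{\rho A_b\,(\iota(b)-A)}{1+\rho A}.
$$
Consider a head with slope $-\log t$, one-hot values and content score $\log(1+\rho\,\iota(x_j))$. Summing a geometric series shows that coordinate $b$ of its output at position $s$ is exactly
$$
\frac{A_b\,(1+\rho\,\iota(b))}{1+\rho A}=A_b+Y_b,\qquad\text{evaluated at }\omega^s. \tag{1}
$$

Put $t_0=1/(4V)$. We record two facts.

**(F1)** For $0<t\le t_0$, the map $\omega\mapsto A(t,\omega)\in[0,V-1]$ is continuous and injective. The first differing digit dominates the rest because $Vt/(1-t)<1/2$.

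**(F2)** For complex $|t|\le t_0$, the same estimate gives $|A-\iota(\omega_1)|\le1/2$. Hence $Y_b$ is holomorphic in $t$ and bounded uniformly in $(\rho,\omega)$. Its $j$-th Taylor coefficient is at most $Ct_0^{-j}$ in modulus and depends on $\omega$ only through $\omega_1,\dots,\omega_{j+1}$. For fixed $\omega$, this coefficient is an integer polynomial in $\rho$ and $(1+\rho\,\iota(\omega_1))^{-1}$.

Fix numbers $(\rho_a)_{a\in\Sigma}$ in $(0,1)$ that are algebraically independent over $\mathbb Q$. Fix distinct sets $I_a\subset\{1,\dots,m\}$ of size $\lfloor m/2\rfloor$. Then $|I_a\setminus I_b|=0$ if and only if $a=b$.

Embed each token as a one-hot vector in the first of three blocks of size $V$. Use heads $0,\dots,m$ of the form (1), with a common $t\in(0,t_0]$. When $x_s=a$, head $h$ uses $\rho=\rho_a$ if $h\in I_a$, and $\rho=0$ otherwise. These scores are realizable because every function of two tokens is bilinear in their one-hot vectors.

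Write the output of head $0$ in the second block. In coordinate $b$ of the third block, write the sum over $h\notin I_b$ of coordinate $b$ of (head $h$ minus head $0$). Then $z_s$ consists of the following $3V$ functions of $(a,\omega)\in\Omega$, evaluated at $(x_s,\omega^s)$:
$$
e_b=\mathbb I\{a=b\},\qquad A_b(t,\omega),\qquad w_b=|I_a\setminus I_b|\;Y_b(t,\rho_a,\omega).
$$
They have the following property.

**(F3)** If $a=b$, then $w_b=0$. If $b\notin\{\omega_1,\dots,\omega_N\}$, then $|w_b|\le mVt^N$.

### B.2 Reaching Complex Keys

Let $\mathcal B$ be the Banach space of bounded maps $\bigcup_{L>n}\Sigma^L\to\mathbb C^d$, with the supremum norm. For continuous $\varphi:\Omega\to\mathbb C$, put
$$
F[\varphi](X)=\frac{\sum_{s=n}^{L-1}e^{\varphi(x_s,\omega^s)}x_s}{\sum_{s=n}^{L-1}e^{\varphi(x_s,\omega^s)}},\qquad \bar F[\varphi]=F[\varphi]-F[0].
$$
After division by $L-n$, the numerator and denominator are bounded linear functions of $e^\varphi$. So $F$ is a holomorphic $\mathcal B$-valued function of $e^\varphi$ wherever the normalized denominators are uniformly bounded away from zero. This includes all $\varphi$ with $\operatorname{Re}e^\varphi>0$ on $\Omega$.

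Let $\mathcal K_t$ be the real span of the functions $e_b,A_b,w_b$. These are the available keys. Let $\mathcal U_t\subset\mathcal B$ be the closed complex span of $\{\bar F[\kappa]:\kappa\in\mathcal K_t\}$.

**Lemma B.1.** *Let $\tau_b$, $b\in\Sigma$, be reals such that $|\arg e^{i\tau_bw_b}|\le1/(2V)$ on $\Omega$ for each $b$. Then $\bar F[\kappa+i\sum_b\tau_bw_b]\in\mathcal U_t$ for all $\kappa\in\mathcal K_t$.*

*Proof.* Call $\theta$ *admissible* if $\bar F[\kappa+i\theta]\in\mathcal U_t$ for all $\kappa\in\mathcal K_t$. The function $0$ is admissible. We add the terms $\tau_bw_b$ one at a time. Let $\theta$ be an admissible partial sum and $\tau_bw_b$ the next term. Both $e^{i\theta}$ and $e^{i(\theta+\tau_bw_b)}$ have argument in $[-1/2,1/2]$.

Fix $\kappa\in\mathcal K_t$. For $K\ge0$ and $|\zeta|<R:=|\tau_b|+1$, consider
$$
\varphi_{K,\zeta}=\kappa+i\theta+Ke_b+\zeta w_b .
$$
Choose $N$ with $RmVt^N\le1/2$. By (F3), there are $c,C>0$, independent of $K$, $\zeta$ and $X$, such that each term of the denominator is of one of three types.

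1. If $x_s=b$, the term has real part at least $ce^K$.
2. If $x_s\ne b$ and $b$ does not occur in the preceding $N$ positions, the term has argument in $[-1,1]$ and real part at least $c$.
3. Otherwise, the term has modulus at most $C$.

Let $\ell=L-n$, and let $k$ be the number of terms of type 1. Each position of type 3 either follows one of type 1 within $N$ steps, or is smaller than $n+N$. So there are at most $N(k+1)$ of them. The real part of the denominator is therefore at least
$$
ce^Kk+c(\ell-k)-(c+C)N(k+1).
$$
If $e^K\ge1+(c+C)N/c$, this is at least $c\ell-(c+C)N$. That exceeds $c\ell/2$ for all but finitely many inputs.

Fix such a $K$. For each remaining input, the denominator is an entire function of $\zeta$ that is nonzero at $0$ and at $i\tau_b$. Remove the finitely many zeros of these functions from the disc $|\zeta|<R$. The resulting domain is connected, and $\zeta\mapsto\bar F[\varphi_{K,\zeta}]\in\mathcal B$ is holomorphic on it. For real $\zeta$, its value lies in $\mathcal U_t$ by admissibility. Fact D.1 gives $\bar F[\varphi_{K,i\tau_b}]\in\mathcal U_t$.

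This holds for all large real $K$. The map $K\mapsto\bar F[\varphi_{K,i\tau_b}]$ is holomorphic on the strip $|\operatorname{Im}K|<1/2$, where every term has positive real part. By Fact D.1, its value at $K=0$ also lies in $\mathcal U_t$. So $\theta+\tau_bw_b$ is admissible. ∎

### B.3 Simulating Arbitrary Keys

Expand $w_b=\sum_{j\ge0}c_{b,j}t^j$. By (F2), each $c_{b,j}$ is a locally constant function on $\Omega$. It takes finitely many values, all in the ring
$$
\mathcal R=\mathbb Q\big[\rho_a,\ (1+k\rho_a)^{-1}:a\in\Sigma,\ 0\le k<V\big].
$$
Let $\Phi_b$ be the real vector space of finite sums $\sum_{j=0}^J\chi_j\circ c_{b,j}$, where each $\chi_j:\mathcal R\to\mathbb R$ is $\mathbb Q$-linear.

**Lemma B.2.** *For every $\phi\in\Phi_b$ there are reals $\tau(t)$ such that $e^{i\tau(t)w_b}\to e^{i\phi}$ uniformly on $\Omega$ as $t\downarrow0$.*

*Proof.* Write $\phi=\sum_{j\le J}\chi_j\circ c_{b,j}$ and fix $\eta>0$. Call a real $\sigma$ *good for $j$* if $|e^{i\sigma v}-e^{i\chi_j(v)}|\le\eta$ for every value $v$ of $c_{b,j}$.

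These values generate a free abelian group, and a basis $(\gamma_l)$ of it is linearly independent over $\mathbb Q$. Apply Fact D.2 to a small neighborhood of $(\chi_j(\gamma_l))_l$. It gives $T$ such that, for each $j\le J$, every interval of length $T$ contains a number good for $j$.

Choose a good $\sigma_J\in[0,T]$. For $j=J-1,\dots,0$, choose a good $\sigma_j\in[\sigma_{j+1}/t,\ \sigma_{j+1}/t+T]$. Put $\tau=\sigma_0$. Then
$$
|\tau t^j-\sigma_j|\le T(t+\dots+t^j)\le2Tt\quad(j\le J),\qquad |\tau|t^J\le2T .
$$
With the coefficient bound in (F2), this gives $\tau w_b=\sum_{j\le J}\sigma_jc_{b,j}+O(t)$ uniformly on $\Omega$. Hence $\sup_\Omega|e^{i\tau w_b}-e^{i\phi}|\le(J+1)\eta+O(t)$. Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma B.3.** *Let $u\in\Sigma^{n-1}$ be a nonconstant word. Then $\mathbb I\{(\omega_1,\dots,\omega_{n-1})=u\}$ lies in the uniform closure of $\sum_b\Phi_b$.*

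*Proof.* Fix $a_0\in\Sigma$, and choose a letter $b\ne a_0$ of $u$. Let $\rho\in[0,1]$. By algebraic independence, there is a ring homomorphism $\chi:\mathcal R\to\mathbb R$ with $\chi(\rho_{a_0})=\rho$ and $\chi(\rho_a)=0$ for $a\ne a_0$.

Put $t_1=t_0/2$, take $\chi_j=t_1^j\chi$, and let $J\to\infty$. By (F2), and because $|I_{a_0}\setminus I_b|>0$, the closure of $\Phi_b$ contains $e_{a_0}Y_b(t_1,\rho,\cdot)$.

Differentiating repeatedly at $\rho=0$ shows that it contains $e_{a_0}A_b(\iota(b)-A)A^k$ for all $k\ge0$, where $A$ and $A_b$ are evaluated at $t_1$. By (F1) and the Stone–Weierstrass theorem, it contains $e_{a_0}A_b(\iota(b)-A)f$ for every continuous $f(\omega)$.

On the closed and open set where $\omega$ begins with $u$, we have $A_b>0$. There we also have $A\ne\iota(b)$, by (F1), since $\omega\neq(b,b,\dots)$. Take $f=1/(A_b(\iota(b)-A))$ on this set and $f=0$ elsewhere. Summing over $a_0$ proves the lemma. ∎

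**Lemma B.4.** *For every real function $\gamma$ of $(\omega_1,\dots,\omega_{n-1})$, we have $\operatorname{dist}(\bar F[\gamma],\mathcal U_t)\to0$ as $t\downarrow0$.*

*Proof.* The set $\mathcal U=\{G\in\mathcal B:\operatorname{dist}(G,\mathcal U_t)\to0\text{ as }t\downarrow0\}$ is a closed subspace. Put $\beta(\omega)=\gamma(\omega_1,\dots,\omega_1)$. The keys $\beta_t=\sum_b\gamma(b,\dots,b)A_b\in\mathcal K_t$ converge uniformly to $\beta$.

Let $\phi=\sum_b\phi_b$ with $\phi_b\in\Phi_b$. Let $y$ be a real number with $|y|\,\|\phi_b\|_\infty<1/(2V)$ for all $b$. Apply Lemma B.2 to each $y\phi_b$. The resulting $\tau_b(t)$ satisfy the hypothesis of Lemma B.1 for small $t$. Therefore
$$
\mathcal U_t\ni\bar F\Big[\beta_t+i\sum_b\tau_b(t)w_b\Big]\longrightarrow\bar F[\beta+iy\phi],
$$
and the limit belongs to $\mathcal U$.

The map $\zeta\mapsto\bar F[\beta+\zeta\phi]$ is holomorphic on a strip around the real axis, and lies in $\mathcal U$ on a segment of the imaginary axis. By Fact D.1, $\bar F[\beta+\phi]\in\mathcal U$.

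Finally, $\gamma-\beta$ vanishes on constant words. By Lemma B.3 it is a uniform limit of such functions $\phi$. Hence $\bar F[\gamma]\in\mathcal U$. ∎

### B.4 Proof of Theorem 3.1

Put $\xi(X)=V\iota(x_L)+A(t,\omega^L)$. Both $\xi$ and the constant $1$ are linear functions of $z_L$, and $x_s$ is a linear function of $z_s$. So for $\kappa,\kappa'\in\mathcal K_t$, the map $X\mapsto F[\kappa+\xi(X)\kappa'](X)$ is a second-layer head with slope $0$. Let $\mathcal V_t\subset\mathcal B$ be the closed complex span of these heads. For $q\in\Sigma^{n-1}$, let $\mathbb I_q(X)=\mathbb I\{X_{L-n+2:L}=q\}$.

**Lemma B.5.** *For every $q$, we have $\mathbb I_q\,\mathcal U_t\subset\mathcal V_t$.*

*Proof.* Fix $\kappa\in\mathcal K_t$ and put $G(y)=F[y\kappa]$. This map is bounded on $\mathbb R$ and holomorphic near $\mathbb R$. Write $\Delta G(y)=G(y+1)-G(y)$.

Let $k\ge1$. Differentiating the head $G(y+\alpha\xi)$ $k$ times at $\alpha=0$ gives $\xi^kG^{(k)}(y)\in\mathcal V_t$ for all real $y$. Integrating $k$ times over unit intervals gives $\xi^k\Delta^kG(y)\in\mathcal V_t$.

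Suppose that $j\ge1$ and $\xi^k\Delta^{j+1}G(y)\in\mathcal V_t$ for all $y$. Then, modulo $\mathcal V_t$,
$$
\xi^k\Delta^jG(y)\equiv\frac1N\sum_{l=0}^{N-1}\xi^k\Delta^jG(y+l)=\frac{\xi^k}{N}\big(\Delta^{j-1}G(y+N)-\Delta^{j-1}G(y)\big).
$$
The right side tends to $0$ as $N\to\infty$, so $\xi^k\Delta^jG(y)\in\mathcal V_t$. Descending to $j=1$ gives $\xi^k\bar F[\kappa]=\xi^k\Delta G(0)\in\mathcal V_t$. This is immediate for $k=0$ as well.

By (F1), $\xi$ is a continuous injective function of $(x_L,\omega^L)\in\Omega$. So $\mathbb I_q$ is a uniform limit of polynomials in $\xi$, and $\mathbb I_q\bar F[\kappa]\in\mathcal V_t$. Taking closed spans proves the lemma. ∎

Let $\gamma_q(\omega)=g(q;(\omega_{n-1},\dots,\omega_1))$. Then
$$
\mathsf{GIH}_n=F[0]+\sum_q\mathbb I_q\,\bar F[\gamma_q].
$$
By Lemmas B.5 and B.4,
$$
\operatorname{dist}(\mathsf{GIH}_n,\mathcal V_t)\le\sum_q\operatorname{dist}(\bar F[\gamma_q],\mathcal U_t)\longrightarrow0\qquad(t\downarrow0).
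$$
For small $t$, some finite linear combination of heads is therefore within $\varepsilon$ of $\mathsf{GIH}_n$. The heads and the target are real, so we may replace the coefficients by their real parts. Absorbing these into the value matrices gives the transformer. ∎

## C Proofs in Section 4

### C.1 Long Inputs

A *context* $c$ is a sequence of words $c^N$, of length $\Theta(N^2)$, whose token histograms converge weakly to a distribution $\pi$. Fix a filler token $o$. For a query patch $q$, consider
$$
X^N(c,q)=(\underbrace{o,\dots,o}_{N},\ c^N,\ \underbrace{o,\dots,o}_{N},\ q).
$$
We call the positions of $c^N$ the *bulk*. Its states $z_s$ do not depend on $q$. All limits below are taken as $N\to\infty$ with the transformer fixed. The target puts weight $1-o(1)$ on the bulk.

**Lemma C.1.** *Fix $\pi$ and a transformer, possibly with a first-layer FFN. Let $r=\min\{D,(H_1+1)d\}$.*

*(i) There are maps $z(q)$ and $R(q)$, common to all contexts with histogram $\pi$, such that*
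$$
\mathsf{TF}(X^N(c,q))=R(q)+\sum_{h:\,p^{(2,h)}=0}\ \sum_{s\in\mathrm{bulk}}W_V^{(2,h)}z_s\,\mathrm{sm}_s\big(z(q)^\top W^{(2,h)}_{QK}z_s\big)+o(1). \tag{2}
$$
*Moreover, $z(q)$ is a function of $\zeta(q)$ for a continuous map $\zeta$ into $\mathbb R^r$. Without the FFN, this function is affine.*

*(ii) Suppose $c^N$ consists of a fixed number of periodic runs, each of length $\Theta(N^2)$ and each with histogram $\pi$. Then, outside $o(N^2)$ bulk positions, $z_s$ is uniformly within $o(1)$ of a limit determined by the run and the phase of $s$.*

*Proof.* All content scores are bounded. So a head of slope $p$ weights position $j$ proportionally to $e^{pj}$, up to bounded factors. At a position within fixed distance of $L$, it therefore puts weight $1-o(1)$ on:

- the final filler and $q$, if $p>0$;
- the initial filler, if $p<0$;
- the bulk, if $p=0$.

In the last case, the limit of a first-layer head depends only on $\pi$ and the current token.

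It follows that, for fixed $j$, the state $z_{L-j}$ converges to a continuous function of $q$ that does not depend on $c$. Also, $z_j$ is eventually constant. Put $z(q)=\lim z_L$. By dominated convergence, the second-layer heads of nonzero slope converge to functions of $q$ alone. Their sum is $R(q)$, which proves (2). Before any FFN, the states lie in an affine space of dimension at most $r$. Coordinates on that space give $\zeta$.

For (ii), discard the first $N^{3/2}$ positions of each run. At the remaining positions, first-layer heads with $p>0$ asymptotically see only the current run. Those with $p=0$ see $\pi$, and those with $p<0$ see the filler. ∎

### C.2 Proof of Theorem 4.1

Up to rotation, there are $(70+6+2\cdot2)/8=10$ words in $\{\pm1\}^8$ with zero sum. For $\mu\in(0,\infty)^{10}$, concatenate ten runs, where run $j$ repeats word $j$ exactly $\lfloor\mu_jN^2\rfloor$ times. All runs have the same histogram. Fix $q$, and regard the limiting outputs as functions of $\mu$.

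**Step I. The transformer.** Let $u=(x_{s-7},\dots,x_s)$. Without DP, the limiting state in Lemma C.1(ii) is an affine function of $u$, the same for all runs and all $\mu$. Indeed, positive slopes give fixed weighted averages of $u$, and the other slopes give constants.

For $\kappa\in\mathbb R^8$, put $a_j(\kappa)=\sum_ue^{\kappa\cdot u}$, summing over the eight shifts of word $j$ with multiplicity. By (2), the limiting output has the form
$$
M(\mu)=\text{const}+\sum_h\partial_\epsilon\log\big(\mu\cdot a(\kappa_h+\epsilon v_h)\big)\Big|_{\epsilon=0}.
$$
Up to the common factor $e^{-\sum_l\kappa_l}$, the $a_j$ are ten quartic forms in the eight variables $e^{2\kappa_l}$. They are algebraically dependent. So there is a nonzero real homogeneous polynomial $P$, of some degree $k\ge1$, with $P(a(\kappa))=0$ for all $\kappa$. Since
$$
P(\nabla_\mu)\log(\mu\cdot a)=(-1)^{k-1}(k-1)!\,\frac{P(a)}{(\mu\cdot a)^k}, \tag{3}
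$$
every such transformer satisfies $P(\nabla_\mu)M=0$.

**Step II. The target.** Within a run, $u$ and the patch $X_{s-n+1:s-1}$ determine each other, because $n-1\ge8$. So the 70 numbers $\gamma_u=\exp g(q;X_{s-n+1:s-1})$ involve distinct entries of $g$. The target converges to
$$
T(\mu)=\frac{\mu\cdot b^\star}{\mu\cdot a^\star},\qquad a_j^\star=\sum_u\gamma_u,\qquad b_j^\star=\sum_u\gamma_uu_8,
$$
where the sums again run over the shifts of word $j$.

Apply (3) to $a^\star+\epsilon b^\star$ and differentiate at $\epsilon=0$. This shows that $P(\nabla_\mu)T$ is a nonzero constant times
$$
\frac{(\nabla P(a^\star)\cdot b^\star)(\mu\cdot a^\star)-kP(a^\star)(\mu\cdot b^\star)}{(\mu\cdot a^\star)^{k+1}} .
$$
It vanishes identically only if $P(a^\star)=0$ or $b^\star$ is parallel to $a^\star$. Both conditions define null sets of $g$.

For any other $g$, choose $\psi\in C_c^\infty((0,\infty)^{10})$ with $\int\psi\,P(\nabla)T\ne0$, and put $\nu=P(-\nabla)\psi$. Integration by parts gives $\int\nu T\ne0$, and $\int\nu M=0$ for every transformer under consideration. Hence $\mathrm{Err}\ge|\int\nu T|/\|\nu\|_{L^1}=:c(g)$. ∎

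### C.3 Proof of Theorem 4.2

Let $r=\min\{D,H_1+1\}$ and $k=\lfloor n/10\rfloor$. By decreasing $c$, we may assume that $n$ is large and $r\le k$.

**Step I. Contexts that read the query.** There is a marker $M\in\{\pm1\}^{n-1-k}$ which, extended by zeros to $\mathbb Z_n$, satisfies
$$
\sum_jM_jM_{j+\delta}\le n/4\qquad\text{for all }\delta\ne0\text{ in }\mathbb Z_n.
$$
Indeed, for random signs each sum has mean zero, and changes by at most $4$ when one sign changes. McDiarmid's inequality and a union bound give failure probability at most $ne^{-n/128}<1$.

Let $\mathbf 1\in\mathbb R^k$ be the all-ones vector, and let $\mathbf 1^{(i)}$ be $\mathbf 1$ with entry $i$ negated. For $i\le k$ and $\sigma=\pm1$, let $c_{i,\sigma}$ be the periodic context with period
$$
(M,\ \mathbf 1,\ \sigma,\ M,\ \mathbf 1^{(i)},\ -\sigma).
$$
The period has length $2n$, and its histogram does not depend on $(i,\sigma)$.

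Take $q=(M,y)$ with $y\in\{\pm1\}^k$. The two patches aligned with a marker have scores at least $w(0.8n-1)$, and these differ by $2wy_i$. Every other patch has score at most $w(n/4+2k+1)\le w(0.45n+1)$. So the limiting target is $\sigma y_i\tanh w+O(ne^{-0.35n})$.

Subtract the limit of (2) for $c_{i,-1}$ from that for $c_{i,+1}$. The term $R(q)$ cancels, leaving $G_i(\zeta(q))$. Here $G_i:\mathbb R^r\to\mathbb R$ is a signed sum of at most $2H_2$ averages
$$
\frac{\sum_{s=1}^{2n}e^{\ell_s(\zeta)}v_s}{\sum_{s=1}^{2n}e^{\ell_s(\zeta)}},\qquad \ell_s\text{ affine},\quad|v_s|\le B .
$$
The error is at most $1/2$ and $2\tanh1>3/2$. Hence
$$
y_i\,G_i(\zeta(M,y))>1/2\qquad\text{for all }i\le k\text{ and }y\in\{\pm1\}^k. \tag{4}
$$

**Step II. Counting sign patterns.** There are at most $n^3H_2$ differences $\ell_s-\ell_{s'}$ within these averages. Their signs partition $\mathbb R^r$ into at most $(3n^3H_2)^r$ cells. On each cell, every average has a fixed largest score $\ell_{\max}$.

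Write the weights as $e^{-u}$ with $u=\ell_{\max}-\ell_s\ge0$. Replace them by $1/S_J(u)$, as in Fact D.3. The denominators are at least $1$, so each $G_i$ changes by at most $16nH_2Be^{-J/8}$. This is below $1/2$ for some $J=O(\log(nH_2B))$, so the signs in (4) are preserved.

After clearing positive denominators, the modified $G_i$ has, on each cell, the sign of a polynomial of degree at most $4nH_2J$. By (4), all $2^k$ strict sign patterns occur. Fact D.4, summed over the cells, gives
$$
2^k\le(Cn^5H_2^2J)^r
$$
for an absolute constant $C$. Taking logarithms proves the theorem. ∎

### C.4 Proof of Theorem 4.3

**Part (a).** Use $n-1$ heads without DP, with slopes $-\log t_h$, where $t_h=h\delta$ and $\delta>0$ is small. Let $\omega^s$ be the periodic extension of the reversed past, as in Appendix B.1. For $s\ge n$, uniformly over inputs,
$$
\frac{y_s^h}{1-t_h}=\sum_{j\ge1}t_h^{j-1}\omega_j^s=\sum_{j=1}^{n-1}h^{j-1}\big(\delta^{j-1}x_{s-j}\big)+O(\delta^{n-1}).
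$$
Invert the fixed Vandermonde matrix $(h^{j-1})$ and divide by $\delta^{j-1}$. This expresses each $x_{s-j}$, for $1\le j\le n-1$, as a linear combination of head outputs with error $O(\delta)$.

The value matrices write these combinations into $n-1$ blocks, so that $z_s=X_{s-n+1:s}+O(\delta)$. One second-layer head then has exact values $x_s$ and the target scores up to $O(\delta)$. Since $\|\mathrm{sm}(u)-\mathrm{sm}(v)\|_1\le2\|u-v\|_\infty$, the error is $O(\delta)$.

**Part (b).** Use the filler $o=0$ and contexts supported on the first coordinate. Since $H_1\le n-2$, there is $v\in\mathbb R^{n-1}$ with $\|v\|_\infty=1$ and
$$
\sum_{j=1}^{n-1}e^{p^{(1,h)}j}v_j=0\qquad\text{for every }h .
$$
Let $c$ consist of $N^2$ copies of the block $v$ followed by $N^2$ copies of $-v$. Let $c'$ consist of $N^2$ copies of $(v,-v)$.

A completed block contributes zero to the numerator $\sum_{j<s}e^{p^{(1,h)}j}x_j$ of every first-layer head, and the denominators depend only on $s$. So $X^N(c,q)$ and $X^N(c',q)$ have identical states outside the bulk.

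Inside the bulk, heads with $p\le0$ output $o(1)$. Heads with $p>0$ output, up to $o(1)$, a function of the sign of the current block and the offset within it. Each sign and offset occurs equally often in $c$ and $c'$. As in the proof of Lemma C.1, every second-layer head therefore has the same limit on the two inputs. Continuous FFNs preserve this equality.

Choose $q$ so that the target score at position $s$ is $\lambda$ times the first coordinate of $x_{s-n+1}$. On $c$ and $c'$, the first coordinate of the target tends to
$$
\pm\frac{\sum_jv_j\sinh(\lambda v_j)}{\sum_j\cosh(\lambda v_j)},
$$
with opposite signs. This has modulus at least $\tanh(\lambda)/(n-1)$, which proves (b).

**Part (c).** Let $\alpha_1,\dots,\alpha_d$ be reals such that $1,\alpha_1,\dots,\alpha_d$ are linearly independent over $\mathbb Q$. Let $c_\alpha$ be the context with tokens $(\cos2\pi\alpha_ls)_{l\le d}$ for $s\le N^2$. By Weyl's theorem, the phases equidistribute on the torus. So all these contexts have the same limiting histogram, and Lemma C.1 gives one map $\zeta$ into $\mathbb R^r$, with $r<(n-1)d$.

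Apply the Borsuk–Ulam theorem on the sphere $\{q:\|W^{\star\top}q\|_\infty=\lambda\}$, which lies in the cube of query patches. It gives $q$ with $\zeta(q)=\zeta(-q)$. By (2),
$$
\mathsf{TF}(X^N(c_\alpha,q))-\mathsf{TF}(X^N(c_\alpha,-q))\longrightarrow R(q)-R(-q), \tag{5}
$$
which does not depend on $\alpha$.

Let $k_{lj}$ be the entry of $W^{\star\top}q$ that multiplies coordinate $l$ of $x_{s-j}$. Fix $l$ with $\max_j|k_{lj}|=\lambda$, and put $f(\theta)=\sum_{j=1}^{n-1}k_{lj}e^{-2\pi ij\theta}$. In the torus integrals, the other coordinates cancel between numerator and denominator. So coordinate $l$ of the target tends to $T(\alpha_l)$, where
$$
T=\frac{\int_0^{2\pi}\cos\phi\;e^{\operatorname{Re}(e^{i\phi}f)}\,d\phi}{\int_0^{2\pi}e^{\operatorname{Re}(e^{i\phi}f)}\,d\phi}=\frac{\operatorname{Re}f}{|f|}\cdot\frac{I_1(|f|)}{I_0(|f|)} .
$$
Here $I_j$ are the modified Bessel functions, and $T=0$ where $f=0$. For the query $-q$, the limit is $-T(\alpha_l)$.

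By (5), $2|T(\theta)-T(\theta')|\le4\,\mathrm{Err}$ for irrational $\theta,\theta'$, and by continuity for all $\theta,\theta'$. Since $\operatorname{Re}f$ has mean zero, $T$ vanishes somewhere. Hence $|T|\le2\,\mathrm{Err}$ everywhere.

By Fact D.5, we obtain $|\operatorname{Re}f|\le2\,\mathrm{Err}\cdot(2+|f|)$ pointwise. Take norms in $L^2[0,1]$, using $\|\operatorname{Re}f\|_2=\|f\|_2/\sqrt2$ and $\|f\|_2\ge\lambda$. This gives
$$
\mathrm{Err}\ge\frac{\|f\|_2}{2\sqrt2\,(2+\|f\|_2)}\ge\frac{\lambda}{3(2+\lambda)} .\qquad∎
$$

## D Useful Facts

**Fact D.1** (continuation). *Let $G$ be holomorphic from a connected open subset of $\mathbb C$ into a Banach space, and let $\mathcal U$ be a closed subspace. If $G$ takes values in $\mathcal U$ on a nondegenerate segment, then it does so everywhere.*

This follows from the Hahn–Banach theorem and the identity theorem, applied to each functional that annihilates $\mathcal U$.

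**Fact D.2** (Kronecker). *Let $\gamma_1,\dots,\gamma_k$ be linearly independent over $\mathbb Q$. For every nonempty open $O\subset(\mathbb R/2\pi\mathbb Z)^k$ there is $T$ such that every interval of length $T$ contains a $\sigma$ with $(\sigma\gamma_1,\dots,\sigma\gamma_k)\in O$.*

**Fact D.3** (cf. Cody et al., 1969). *Let $S_J(u)=\sum_{j\le J}u^j/j!$ with $J\ge1$. Then $0\le1/S_J(u)-e^{-u}\le2e^{-J/8}$ for all $u\ge0$.*

For $u\le J/8$, the difference is at most $1-e^{-u}S_J(u)\le u^J/J!\le(e/8)^J\le e^{-J}$. For larger $u$, it is at most $1/S_J(J/8)\le e^{-J/8}+e^{-J}$.

**Fact D.4** (Warren, 1968). *If $k\ge r$, then $k$ real polynomials of degree at most $\Delta$ in $r$ variables realize at most $(4e\Delta k/r)^r$ sign patterns in $\{\pm1\}^k$.*

**Fact D.5.** *For $x>0$, we have $I_1(x)/I_0(x)\ge x/(2+x)$.*

This follows from the recurrence $I_0=I_2+2I_1/x$ and the inequality $I_2\le I_1$.
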